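\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,enumerate,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newenvironment{assump}[1]{\par\medskip\noindent\textit{Assumption #1.} }{\par\medskip}
\newcommand{\PP}{\bm{P}}
\newcommand{\EE}{\bm{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\RV}{\mathcal{RV}_{-\gamma}}

\begin{document}

\begin{center}
{\bf\Large Tail precision of heavy-tailed $p$-value combinations\\ from a single conditioning step}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{abstract}
Heavy-tailed transformations make it possible to merge dependent $p$-values without modeling their dependence. The main theorem of \cite{rho} concerns a regularly varying calibrator, random weights and a fixed number of tests. It says that the combined $p$-values built from the sum, the maximal cumulative sum and the maximum are approximately uniform near zero under the global null. Its proof quotes two theorems on randomly weighted sums and Breiman's lemma. This paper gives a self-contained proof that rests on one exact identity and one use of Slutsky's lemma. The same lines cover the three statistics, both dependence assumptions and the random weights. They also give uniformity over any class with a common rate of tail independence; without a restriction of this kind, the supremum in the printed statement makes it false. The companion statements for a growing number of tests are shown to fail, and a substitute is proved under stronger hypotheses.
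\\
\textit{key words}: P-value combination; Random weights; Regular variation; Slutsky's lemma; Tail independence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Tests computed from the same data are dependent, usually in a way that is hard to estimate. A popular way to combine them is to map the $p$-values to a heavy-tailed scale and average. \cite{wilson} used the Pareto scale, \cite{liuxie} the Cauchy scale, and \cite{fang} general regularly varying scales. \cite{rho} added two more statistics and random weights, and related the resulting tests to the merging functions of \cite{vovk}. The result announced in the abstract of that paper is its Theorem 4.3, which we call the main theorem. It says that each of the three tests has size asymptotic to its nominal level as the level tends to zero.

The proof there is assembled from the literature. The sum under upper tail independence is handled by Theorem 3.2 of \cite{chenyuen}. The three statistics under the condition of \cite{kotang} are handled by Theorem 3.1 of \cite{geng}, a result on subexponential distributions. The weights are then removed by the lemma of \cite{breiman}.

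Shorter routes exist for regularly varying tails. The shortest we know applies Breiman's lemma to each weighted term and then Lemma 2.1 of \cite{davis} to their sum, as in \cite{hazra}. That lemma has an elementary proof by the two-sided bounds of \citet[Section VIII.8]{feller}; see also \cite{jessen}. \cite{zhang} treat randomly weighted sums and their running maxima under upper tail independence. In the testing literature, \cite{gui} start from \cite{chenyuen} and obtain uniformity over Gaussian correlations. \cite{chak} pass through multivariate regular variation and the angular measure. \cite{yangxue} work with perturbed thresholds and allow approximate $p$-values.

The tail asymptotics for one fixed joint distribution are thus well known, and our subject is their proof. We split the rejection event according to the first calibrated $p$-value that exceeds a threshold, and condition on that exceedance. Both devices are borrowed from the theory of tail processes \citep{basrak}. Theorem 2 of \cite{segers} shows in general that such one-coordinate conditional limits characterize multivariate regular variation. No result from that theory is needed here, because the limit in question is one-dimensional and can be written down directly.

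This paper does three things. First, it gives a short proof of the main theorem. Second, it settles how the supremum in that theorem can be read: the proof yields a uniform version, and an example rules out the unrestricted one. Third, it shows that Theorems 5.4--5.6 of \cite{rho}, on a growing number of tests, are false as stated, and it proves a replacement.

Section \ref{sec:setup} recalls the statistics and the assumptions. Section \ref{sec:fixed} states the theorem and compares its proof with earlier ones. Section \ref{sec:grow}, which is not needed for the main theorem, lets the number of tests grow. The proofs are collected in the Appendix.

We write $\PP$ and $\EE$ for probability and expectation, $\bigvee$ for a maximum, $\mathbb{I}$ for an indicator and $x^+$ for $\max(x,0)$. The relation $f\sim g$ means $f/g\to1$. \emph{Slutsky's lemma} is the following fact: if $V_s\to V$ in distribution and $V_s'-V_s\to0$ in probability, then $V_s'\to V$ in distribution \citep[Lemma 2.8]{vdv}. The underlying probability measure may change with $s$.

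\section{Combination statistics and their assumptions}\label{sec:setup}

Let $F$ be a continuous distribution function on $\mathbb{R}$ and let $\Fb=1-F$. We assume $F\in\RV$ for some $\gamma>0$. That is, $\Fb>0$ and $\Fb(cx)/\Fb(x)\to c^{-\gamma}$ as $x\to\infty$ for each $c>0$. The \emph{calibrator} $\Fb^{-1}(p)=\min\{x:\Fb(x)\le p\}$, $0<p<1$, satisfies
\begin{equation}\label{eq:inverse}
\Fb\big(\Fb^{-1}(p)\big)=p,\qquad \Fb(x)\le p\iff x\ge\Fb^{-1}(p).
\end{equation}
Under the global null, the $p$-values form a vector $\bm{U}_n=(U_1,\ldots,U_n)$ with uniform margins on $(0,1)$. Each calibrated $p$-value $X_i=\Fb^{-1}(U_i)$ then has distribution $F$. Given weights $w_1,\ldots,w_n$, the three statistics are
\[
S_1=\sum_{i=1}^n w_iX_i,\qquad S_2=\bigvee_{m=1}^n\sum_{i=1}^m w_iX_i,\qquad S_3=\bigvee_{i=1}^n w_iX_i,
\]
and the combined $p$-values are
\[
T_j=\Fb(aS_j),\qquad a=\Big(\sum_{i=1}^n\EE w_i^\gamma\Big)^{-1/\gamma},\qquad j=1,2,3.
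\]

The assumptions below keep the labels they have in \cite{rho}. The first concerns the weights, whose distribution is held fixed when $\bm{U}_n$ ranges over a class.

\begin{assump}{A3}
The weights lie in $(0,1)$ almost surely, $\sum_i\EE w_i=1$, and $(w_1,\ldots,w_n)$ is independent of $(X_1,\ldots,X_n)$.
\end{assump}

The next two restrict the dependence. They are upper tail asymptotic independence (UTAI) and the condition of \cite{kotang}.

\begin{assump}{B1}
For $i\ne k$, $\PP(X_i>x\mid X_k>x)\to0$ as $x\to\infty$.
\end{assump}

\begin{assump}{B4}
There are constants $t_0,M>0$ such that, for $2\le k\le n$, $z\ge t_0$ and $y>0$,
\[
\PP\Big(\sum_{l<k}X_l^+>y\;\Big|\;X_k=z\Big)\le M\,\PP\Big(\sum_{l<k}X_l^+>y\Big).
\]
\end{assump}

The last one makes the left tail of $F$ thin. In it, $b$ is a fixed positive constant.

\begin{assump}{C1}
Whenever $h(t)\uparrow\infty$, $h(t)/t\downarrow0$ and $\Fb(t-h(t))\sim\Fb(t)$,
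\[
\lim_{t\to\infty}\sup_{0<x\le b}\frac{F(-h(t)/x)}{\Fb(t/x)}=0.
\]
\end{assump}

\section{Regularly varying calibrators with a fixed number of tests}\label{sec:fixed}

\cite{rho} calls $T_j$ \emph{tail-precise} for a class $\mathcal{V}$ of null vectors if
\begin{equation}\label{eq:precise}
\sup_{\bm{U}_n\in\mathcal{V}}\PP(T_j\le\epsilon)\sim\epsilon\qquad\text{as }\epsilon\downarrow0.
\end{equation}
The main theorem makes two assertions under Assumption A3. The first is that $T_1$ is tail-precise for the class defined by B1. The second is that, under C1, all three $T_j$ are tail-precise for the class defined by B4.

The argument given there takes the limit for one $\bm{U}_n$ at a time, whereas (\ref{eq:precise}) takes the supremum first. Example \ref{ex:sup} below shows that the order matters. We therefore prove both assertions with the limit taken first, and we prove (\ref{eq:precise}) itself when the members of the class share a rate in B1 or the constants in B4.

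\begin{definition}
A nonempty class $\mathcal{V}$ of null vectors is \emph{uniformly UTAI} if
\[
\sup_{\bm{U}_n\in\mathcal{V}}\;\max_{i\ne k}\PP(X_i>x\mid X_k>x)\to0\qquad\text{as }x\to\infty.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $n$, let $F\in\RV$, and let the weights satisfy Assumption A3. Suppose that $\bm{U}_n$ satisfies Assumption B1 or B4. The following hold for $j=1,2,3$ as $\epsilon\downarrow0$.
\begin{enumerate}[{\normalfont (i)}]
\item $\limsup\PP(T_j\le\epsilon)/\epsilon\le1$. For independent $p$-values, $\PP(T_j\le\epsilon)\sim\epsilon$.
\item If Assumption C1 holds, or merely $F(-x)=o(\Fb(x))$ as $x\to\infty$, then $\PP(T_j\le\epsilon)\sim\epsilon$.
\item The bound in {\normalfont(i)} and the equivalence in {\normalfont(ii)} are uniform over every uniformly UTAI class $\mathcal{V}$. Hence $T_j$ is tail-precise for $\mathcal{V}$ if $\mathcal{V}$ contains the independent vector or if C1 holds. Any nonempty class satisfying B4 with common constants $t_0$ and $M$ is uniformly UTAI.
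\end{enumerate}
\end{theorem}

Part (i) says that the supremum of $\limsup\PP(T_j\le\epsilon)/\epsilon$ over all vectors satisfying B1 equals one. This is the first assertion, with no condition on the left tail and for all three statistics. Part (ii) contains the second assertion. Part (iii) gives that assertion exactly as printed when the constants of B4, written $t_0(n)$ and $M(n)$ in \cite{rho}, depend on $n$ alone.

All three parts come from the following proposition. Its hypothesis is the pairwise quasi-asymptotic independence of \cite{chenyuen}.

\begin{proposition}\label{prop:key}
Let $X_1,\ldots,X_n$ have a common distribution $F\in\RV$, not necessarily continuous. Let each $w_i$ take values in $(0,1)$ and be independent of $X_i$. Suppose that
\begin{equation}\label{eq:Q}
\PP(X_i>x,\ |X_k|>x)=o(\Fb(x))\qquad\text{as }x\to\infty,\quad i\ne k.
\end{equation}
Then, for $j=1,2,3$,
\[
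\PP(S_j\ge t)\sim\Fb(t)\sum_{i=1}^n\EE w_i^\gamma\qquad\text{as }t\to\infty.
\]
With $F$ and the distribution of each $w_i$ fixed, this is uniform over any family of joint distributions for which (\ref{eq:Q}) is uniform.
\end{proposition}

The idea is that $S_j$ cannot reach $ns$ unless some $X_i$ exceeds $s$. Given $X_i>s$, the event $S_j\ge ns$ is no longer rare, so ordinary convergence in distribution determines its probability. On the scale $s$, the variable $X_i$ becomes Pareto and the others vanish.

\begin{remark}
The elementary route recalled in Section \ref{sec:intro} has several stages. It finds the tail of each product $w_iX_i$ and shows that the products inherit tail independence. It then bounds $\PP(S_1>t)$ from above using the threshold $(1-\delta)t$, bounds it from below using $(1+\delta)t$ and inclusion--exclusion, and lets $\delta\downarrow0$. Further comparisons give $S_2$ and $S_3$.

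Our decomposition is into disjoint events, so it needs neither inclusion--exclusion nor separate upper and lower bounds. Joint tails of the products never appear. The three statistics are treated together, and uniformity needs no extra estimate. Regular variation is used only through its definition, and subexponential theory is not used at all. The only perturbation of a threshold that remains is the one in the textbook proof of Slutsky's lemma.
\end{remark}

Two examples explain the form of Theorem \ref{thm:main}. The first shows that (\ref{eq:precise}) fails if the rate in B1, or the constants in B4, may vary freely over the class.

\begin{example}\label{ex:sup}
Let $n=2$, $w_1=w_2=1/2$ and $\Fb(x)=1/x$ for $x\ge1$. Then C1 holds, and $T_1=T_2$ is the harmonic mean of $U_1$ and $U_2$. Given $\epsilon<1/4$, let $(U_1,U_2)$ have density $1/(2\epsilon)$ on $(0,2\epsilon)^2$ and $1/(1-2\epsilon)$ on $(2\epsilon,1)^2$. The margins are uniform. The density is bounded, so B1 holds and B4 holds with $M=1/(2\epsilon)$.

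We have $T_1\le\epsilon$ whenever $U_1+U_2\le2\epsilon$ or $\min(U_1,U_2)\le\epsilon/2$. These conditions cover the fraction $1/2+2/32=9/16$ of the square $(0,2\epsilon)^2$, which has probability $2\epsilon$. The supremum in (\ref{eq:precise}) over either unrestricted class is therefore at least $9\epsilon/8$ for every $\epsilon<1/4$.
\end{example}

The second shows that the left-tail condition in part (ii) cannot simply be dropped.

\begin{example}
Let $F$ be standard Cauchy, $n=2$, $w_1=w_2=1/2$ and $U_2=1-U_1$. Then $X_2=-X_1$, so B1 holds, but $S_1=0$ and $T_1=1/2$.
\end{example}

\begin{remark}
The maximum is not affected by Example \ref{ex:sup}. Under any dependence among the $p$-values, $\PP(S_3\ge t)\le\sum_i\PP(w_iX_i\ge t)$. By Proposition \ref{prop:key} with $n=1$, the right side is asymptotic to $a^{-\gamma}\Fb(t)$, and hence to $\epsilon$ when $t=\Fb^{-1}(\epsilon)/a$. Together with part (i), this gives (\ref{eq:precise}) for $T_3$ and every class that contains the independent vector.
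\end{remark}

\section{When the number of tests grows}\label{sec:grow}

Theorems 5.4--5.6 of \cite{rho} assert (\ref{eq:precise}) for $T_1$ along levels $\epsilon=\alpha_n$ as $n\to\infty$. They require $\alpha_n=o(n^{-\tau})$ for an exponent $\tau\ge0$ that depends on $\gamma$ and vanishes at $\gamma=1$. Each of them allows independent $p$-values, equal weights and any $F\in\RV$ on $[1,\infty)$. They already fail in that case.

\begin{example}\label{ex:grow}
Take independent $p$-values and equal weights, so that $aS_1=n^{-1/\gamma}\sum_iX_i$.

(a) For any $\gamma>0$ and $c>0$, let $\Fb(x)=x^{-\gamma}(1+\gamma\log x)$ for $x\ge1$ and let $\alpha_n=n^{-c}$. Put $q_n=\Fb^{-1}(\alpha_n)$ and $p_n=\Fb(n^{1/\gamma}q_n)$. Since $\gamma\log q_n\sim c\log n$,
\[
np_n=\alpha_n\Big(1+\frac{\log n}{1+\gamma\log q_n}\Big)\sim(1+1/c)\,\alpha_n.
\]
A single $X_i\ge n^{1/\gamma}q_n$ forces rejection. Hence $\PP(T_1\le\alpha_n)\ge1-(1-p_n)^n\sim(1+1/c)\alpha_n$, and no polynomial rate suffices.

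(b) Let $\Fb(x)=1/x$ for $x\ge1$ and $\alpha_n=(\log n)^{-1/2}$. The average of the variables $\min(X_i,n)$ has mean $1+\log n$ and variance at most $2$. By Chebyshev's inequality, $\PP(T_1\le\alpha_n)=\PP(S_1\ge\sqrt{\log n})\to1$.
\end{example}

The proofs of those theorems apply limits that hold for a fixed scale factor and a fixed weight sequence to factors and weights that change with $n$. A valid statement is obtained by assuming an asymptotically exact power tail and a dependence bound that does not deteriorate with $n$. We use the following pairwise, upper-tail form of the extended negative dependence of \cite{liu09}.

\begin{assump}{B5}
There is a constant $M$, not depending on $n$, such that $\PP(X_i>x,\,X_k>y)\le M\Fb(x)\Fb(y)$ for all $x,y$ and all $i\ne k$.
\end{assump}

\begin{theorem}\label{thm:grow}
Let $F$ be concentrated on $[0,\infty)$, with $\Fb(x)\sim\ell x^{-\gamma}$ for some $\ell>0$. For each $n$, let the weights satisfy Assumption A3 and sum to one almost surely. Suppose that $\alpha_nr_n\to0$, where
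\[
r_n=\begin{cases}n^{1-\gamma},&0<\gamma<1,\\ (\log n)^2,&\gamma=1,\\ n^{2(\gamma-1)},&\gamma>1.\end{cases}
\]
Then $\PP(T_j\le\alpha_n)\sim\alpha_n$ as $n\to\infty$ for $j=1,2,3$, uniformly over the null vectors that satisfy Assumption B5 with a given $M$. If $\gamma<1$ and the weights are nonrandom, $\alpha_n\to0$ is enough.
\end{theorem}

For $\gamma\ne1$, these are the rates that \cite{rho} proposes for random weights in Assumption E3. For $\gamma=1$, Example \ref{ex:grow}(b) shows that $\alpha_n\to0$ is not enough, though we do not claim that $(\log n)^2$ is optimal. \cite{liuxie} and \cite{yangxue} give results for a growing number of tests under other conditions, which cover Gaussian dependence.

\begin{thebibliography}{99}

\bibitem[Basrak and Segers(2009)]{basrak}
Basrak, B. and J. Segers (2009). Regularly varying multivariate time series. {\em Stochastic Processes and their Applications 119}, 1055--1080.

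\bibitem[Breiman(1965)]{breiman}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. {\em Theory of Probability and Its Applications 10}, 323--331.

\bibitem[Chakraborty et~al.(2025)]{chak}
Chakraborty, P., F.~R. Guo, K. Shedden, and S. Stoev (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

\bibitem[Chen and Yuen(2009)]{chenyuen}
Chen, Y. and K.~C. Yuen (2009). Sums of pairwise quasi-asymptotically independent random variables with consistent variation. {\em Stochastic Models 25}, 76--89.

\bibitem[Davis and Resnick(1996)]{davis}
Davis, R.~A. and S.~I. Resnick (1996). Limit theory for bilinear processes with heavy-tailed noise. {\em The Annals of Applied Probability 6}, 1191--1210.

\bibitem[Fang et~al.(2023)]{fang}
Fang, Y., C. Chang, Y. Park, and G.~C. Tseng (2023). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. {\em Statistica Sinica 33}. arXiv:2103.12967.

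\bibitem[Feller(1971)]{feller}
Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Volume II (2nd ed.). Wiley.

\bibitem[Geng et~al.(2019)]{geng}
Geng, B., R. Ji, and S. Wang (2019). Tail probability of randomly weighted sums of dependent subexponential random variables with applications to risk theory. {\em Journal of Mathematical Analysis and Applications 480}, 123389.

\bibitem[Gui et~al.(2025)]{gui}
Gui, L., Y. Jiang, and J. Wang (2025). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

\bibitem[Hazra and Maulik(2012)]{hazra}
Hazra, R.~S. and K. Maulik (2012). Tail behavior of randomly weighted sums. {\em Advances in Applied Probability 44}. arXiv:1011.4349.

\bibitem[Jessen and Mikosch(2006)]{jessen}
Jessen, A.~H. and T. Mikosch (2006). Regularly varying functions. {\em Publications de l'Institut Math\'ematique 80(94)}, 171--192.

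\bibitem[Ko and Tang(2008)]{kotang}
Ko, B. and Q. Tang (2008). Sums of dependent nonnegative random variables with subexponential tails. {\em Journal of Applied Probability 45}, 85--94.

\bibitem[Liu(2009)]{liu09}
Liu, L. (2009). Precise large deviations for dependent random variables with heavy tails. {\em Statistics \& Probability Letters 79}, 1290--1298.

\bibitem[Liu and Xie(2020)]{liuxie}
Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. {\em Journal of the American Statistical Association 115}, 393--402.

\bibitem[Rho(2024)]{rho}
Rho, Y. (2024). Heavy-tailed $p$-value combinations from the perspective of extreme value theory. arXiv:2402.03197.

\bibitem[Segers(2020)]{segers}
Segers, J. (2020). One- versus multi-component regular variation and extremes of Markov trees. {\em Advances in Applied Probability 52}. arXiv:1902.02226.

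\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vovk and Wang(2020)]{vovk}
Vovk, V. and R. Wang (2020). Combining $p$-values via averaging. {\em Biometrika 107}, 791--808.

\bibitem[Wilson(2019)]{wilson}
Wilson, D.~J. (2019). The harmonic mean $p$-value for combining dependent tests. {\em Proceedings of the National Academy of Sciences 116}, 1195--1200.

\bibitem[Yang and Xue(2026)]{yangxue}
Yang, H. and L. Xue (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

\bibitem[Zhang et~al.(2009)]{zhang}
Zhang, Y., X. Shen, and C. Weng (2009). Approximation of the tail probability of randomly weighted sums and applications. {\em Stochastic Processes and their Applications 119}, 655--675.

\end{thebibliography}

\appendix
\section*{APPENDICES}
\setcounter{theorem}{0}
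\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Put $t=ns$ with $s\to\infty$. We let the joint distribution vary arbitrarily with $s$ within the family, which proves the uniform statement.

Write $\PP_i=\PP(\,\cdot\mid X_i>s)$ and $A_i=\{X_k\le s\text{ for all }k<i\}$. The weights lie in $(0,1)$, so $S_j\ge ns$ forces some $X_i>s$. Splitting on the first such index gives
\begin{equation}\label{eq:identity}
\PP(S_j\ge ns)=\Fb(s)\sum_{i=1}^n\PP_i(S_j/s\ge n,\ A_i).
\end{equation}
For $y>0$, regular variation and bounded convergence give
\[
\PP_i(w_iX_i/s>y)=\EE\min\Big\{1,\frac{\Fb(ys/w_i)}{\Fb(s)}\Big\}\to\EE\min\{1,(w_i/y)^\gamma\}.
\]
The limit is the survival function of a continuous distribution on $(0,\infty)$. For $k\ne i$ and $0<\delta\le1$, (\ref{eq:Q}) gives
\[
\PP_i(|X_k|>\delta s)\le\frac{\PP(X_i>\delta s,\ |X_k|>\delta s)}{\Fb(s)}=\frac{o(\Fb(\delta s))}{\Fb(s)}\to0.
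\]
Thus $X_k/s\to0$ in $\PP_i$-probability, and $\PP_i(A_i)\to1$.

When $X_i>0$, each of the three statistics satisfies $|S_j-w_iX_i|\le\sum_{k\ne i}|X_k|$. By Slutsky's lemma, $S_j/s$ therefore has the same limit distribution under $\PP_i$ as $w_iX_i/s$. So the $i$th term of the sum in (\ref{eq:identity}) tends to $n^{-\gamma}\EE w_i^\gamma$. Finally, $n^{-\gamma}\Fb(s)\sim\Fb(t)$.
\end{proof}

Assumptions B4 and C1 enter only through the next lemma. That B4 implies B1 was noted in Remark 2.2 of \cite{kotang}. For the second part, compare Remark 3.2 of \cite{rho}.

\begin{lemma}\label{lem:assump}
Let $F\in\RV$. Assumption B4 implies $\PP(X_i>x\mid X_k>x)\le Mn\Fb(x/n)$ for $x\ge t_0$ and $i\ne k$. Assumption C1 implies $F(-x)=o(\Fb(x))$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:assump}]
The conditional probability is symmetric in $i$ and $k$ because the margins agree, so let $i<k$. Put $V=\sum_{l<k}X_l^+$, which is at least $X_i$. Averaging B4 with $y=x$ over $z>x$ gives
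\[
\PP(X_i>x\mid X_k>x)\le\PP(V>x\mid X_k>x)\le M\,\PP(V>x)\le Mn\Fb(x/n).
\]
In C1 we may take $h(t)=\sqrt t$, since $\Fb(t)\le\Fb(t-\sqrt t)\le\Fb(ct)$ eventually for each $c\in(0,1)$. With $x=b$ and $t\ge1$ we get $F(-t/b)\le F(-\sqrt t/b)=o(\Fb(t/b))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t=\Fb^{-1}(\epsilon)/a$, which tends to infinity. By (\ref{eq:inverse}) and regular variation,
\[
\{T_j\le\epsilon\}=\{S_j\ge t\},\qquad \Fb(t)\sum_i\EE w_i^\gamma=a^{-\gamma}\Fb(t)\sim\Fb(at)=\epsilon.
\]
So Proposition \ref{prop:key} gives $\PP(T_j\le\epsilon)\sim\epsilon$ whenever (\ref{eq:Q}) holds, as it plainly does under independence. By Lemma \ref{lem:assump}, B1 holds in all cases, and $F(-x)=o(\Fb(x))$ in part (ii). That part now follows from
\begin{equation}\label{eq:check}
\PP(X_i>x,\ |X_k|>x)\le\Fb(x)\,\PP(X_k>x\mid X_i>x)+F(-x).
\end{equation}
For the bound in (i), apply the proposition to the variables $X_i^+$. This replacement can only increase $S_j$. For $x>0$, it leaves $\Fb(x)$ unchanged and removes the last term of (\ref{eq:check}).

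For (iii), the estimate (\ref{eq:check}) is uniform over a uniformly UTAI class, and the bound in Lemma \ref{lem:assump} depends on $\bm{U}_n$ only through $t_0$ and $M$.
\end{proof}

This completes the proof of the main theorem. What follows concerns Section \ref{sec:grow} only.

\begin{proof}[Proof of Theorem \ref{thm:grow}]
Write $\alpha=\alpha_n$, $W=\sum_iw_i^\gamma$, $\sigma=\EE W=a^{-\gamma}$ and $t=\Fb^{-1}(\alpha)/a$. Then $\{T_j\le\alpha\}=\{S_j\ge t\}$ and $\ell\sigma t^{-\gamma}\sim\alpha$. Since the weights sum to one, $W$ lies between $1$ and $n^{1-\gamma}$. Hence $\alpha/\sigma\to0$ and $t\to\infty$. Because $w_i<1$, for each fixed $c>0$,
\[
\sum_i\PP(w_iX_i\ge ct)=\sum_i\EE\Fb(ct/w_i)\sim c^{-\gamma}\alpha.
\]

Fix $0<\delta<1/2$ and define
\[
Z_i=\min\{w_i(X_i/t-\delta)^+,1\}=w_i\int_\delta^{\delta+1/w_i}\mathbb{I}_{\{X_i>ty\}}\,dy,\qquad R=\sum_{i\ne k}Z_iZ_k.
\]
Suppose that $S_1\ge t$ and $S_3<(1-2\delta)t$. Then every $Z_i\le1-2\delta$, and $Z=\sum_iZ_i\ge1-\delta$. It follows that $R=\sum_iZ_i(Z-Z_i)\ge\delta Z\ge\delta/2$. Also, $w_iX_i\ge t$ implies $Z_i\ge1/2$. The inequalities of Bonferroni and Markov now give
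\[
(1+o(1))\alpha-2\EE R\le\PP(S_3\ge t)\le\PP(S_1\ge t)\le(1+o(1))(1-2\delta)^{-\gamma}\alpha+\frac{2}{\delta}\EE R.
\]
Here $S_2=S_1$ and $\delta$ is arbitrary, so it remains to prove $\EE R=o(\alpha)$.

There is a constant $C$ with $\Fb(x)\le Cx^{-\gamma}$ for all $x>0$. Conditioning on the weights and applying B5 under the integrals, we obtain
\[
\EE R\le MC^2t^{-2\gamma}\,\EE G^2=O\big(\alpha^2\,\EE G^2/\sigma^2\big),\qquad G=\sum_iw_i\int_\delta^{\delta+1/w_i}y^{-\gamma}\,dy.
\]
There are three cases.
\begin{itemize}
\item If $\gamma<1$, then $G\le W/(1-\gamma)$ and $\EE W^2/\sigma^2\le n^{1-\gamma}/\sigma\le n^{1-\gamma}$. For nonrandom weights, $\EE W^2/\sigma^2=1$.
\item If $\gamma=1$, then $\sigma=1$, and $G=\sum_iw_i\log\{1+1/(\delta w_i)\}\le\log(1+n/\delta)$ by concavity.
\item If $\gamma>1$, then $G\le\delta^{1-\gamma}/(\gamma-1)$ and $\sigma\ge n^{1-\gamma}$.
\end{itemize}
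In each case $\EE R=O(\alpha^2r_n)=o(\alpha)$, and $\EE R=O(\alpha^2)$ when $\gamma<1$ and the weights are nonrandom. All the bounds depend on $\bm{U}_n$ only through $M$.
\end{proof}

\end{document}
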